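\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bPi}{\bar{\Pi}}
\newcommand{\Search}{\mathtt{Search}}
\newcommand{\Expand}{\mathtt{Expand}}
\newcommand{\Select}{\mathtt{Select}}

\title{The Worst-Case Exchange Rate Between Training\\ and Decision-Time Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning system can run tree search while it trains or while it acts. We determine how much of one replaces the other, in the worst case, for the following task. Given a simulator of a Markov decision process with horizon $H$ and $A$ actions, a finite policy class, and distributions from which training states can be sampled, come within $\epsilon$ of the best policy in the class that has concentrability at most $C$. No realizability or completeness is assumed. Let $N$ count simulator calls in training, let $M$ count calls per episode made by searches rooted at the visited states, and put $L=\sqrt{2H\log A\,\log(C/\epsilon)}$. Suppose that $A$ is fixed, the class has at most $A^H$ policies, and $\log(C/\epsilon)$ tends to infinity but is $o(H)$. If $\log N=tL$, the smallest sufficient $M$ satisfies
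\[
\log M\sim(1-t^2)\,H\log A\quad(0<t<1),\qquad \log M\sim\bigl(t-\sqrt{t^2-1}\bigr)L\quad(t>1).
\]
For fixed $C\ge2$ and $\epsilon\le1/16$, the optimal total cost is $\exp(\Theta(\sqrt H))$, whereas an agent that never searches while acting needs $\Omega(A^H)$ training calls. The upper bounds hold for stochastic dynamics on arbitrary state spaces. They come from a feedback loop that compresses each batch of search results into a small menu of priced policies. The lower bounds hold for deterministic dynamics.
\end{abstract}

\section{Introduction}
Monte-Carlo tree search \citep{Coulom} has two uses in reinforcement learning (RL). At decision time, it chooses an action for the current state. During training, it produces data from which a fast policy is fitted \citep{Guo}. AlphaGo Zero uses it in both ways \citep{Silver}. Applications with tight deadlines favor the second use, and one would like to move all of the search there.

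The feedback-based tree search algorithm of \citet{JEL} is built for this purpose. It samples a batch of states, searches from each one, fits a policy and a value function to the results, and uses them to evaluate leaves in the next batch. The final policy acts without search. Its guarantee assumes a \emph{concentrability} condition on the sampling distribution, and it contains two error terms that no amount of data removes. One measures how well the value class represents the policies in the policy class. The other measures how well the policy class imitates a search built on any of its own members. Both can be large when the class contains an optimal policy.

This leaves a basic question open. If nothing is assumed about the approximation architecture, how much search can be moved into training, and at what price? We answer it in terms of worst-case simulator calls.

\medskip\noindent\textbf{Main Contributions.} Our method keeps the batch feedback loop but changes what is fed back. In outline: (1) cut the horizon into blocks and treat them from last to first; (2) from sampled states, expand all actions to the end of the current block; (3) compress the results into a small \emph{menu} of policies, each with a price; (4) use a search over the menus found so far as the next leaf evaluator. The trained agent runs the same narrow search when it acts. Below, $N$ is the training budget and $M$ the search budget per episode. The benchmark is the best policy with concentrability at most $C$ in a finite class.
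\begin{enumerate}
\item We show that the method comes within $\epsilon$ of the benchmark in any Markov decision process (MDP) with $A$ actions and returns in $[0,1]$. There is no approximation error term. Up to polynomial factors, $N$ and $M$ can both be $\exp(O(\sqrt{H\log A\log(C/\epsilon)}))$, and the dependence on the size of the class is polylogarithmic (Theorem~\ref{thm:upper}).
\item We prove lower bounds for all methods, with unlimited memory and computation (Theorem~\ref{thm:lower}). They hold for deterministic dynamics and a class that contains a policy optimal from the initial distribution. In particular, $M=0$ forces $N=\Omega(A^H)$, so the search in our method cannot be distilled away at comparable cost.
\item The bounds match in the leading constant of the exponent when $A$ is fixed, the class has at most $A^H$ members, and $1\ll\log(C/\epsilon)\ll H$ (Theorem~\ref{thm:law}). Below a sharp training threshold, $\log M$ stays linear in $H$. Above it, over the range of $N$ given in the theorem, the optimal budgets satisfy
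\begin{equation}
\log M\,\bigl(\log N-\tfrac12\log M\bigr)=(1+o(1))\,H\log A\,\log(C/\epsilon).
\label{eq:law}
\end{equation}
For fixed $C$ and $\epsilon$, we obtain the corresponding trade-off up to constant factors in the exponents (Corollary~\ref{cor:fixed}).
\end{enumerate}

\section{Related Work}
Loops that alternate search and supervised learning were studied by \citet{Silver} and \citet{Anthony}. \citet{JEL} and \citet{Shah} give sample complexity analyses, which rely on the accuracy of the fitted functions. The division of effort between training and acting has been examined experimentally. \citet{Jones} finds that the two can be traded in Hex, and \citet{Hamrick} find that planning helps mostly during learning in the tasks they test. Our results concern the worst case and are not a model of those measurements.

Policy search from a sampling distribution goes back to \citet{KL} and \citet{PSDP}. Their methods have polynomial guarantees when the class is closed under policy improvement. Without such closure, the trajectory trees of \citet{KMN99} evaluate every policy in the class at a cost of order $A^H$. Without coverage assumptions, exponential cost is necessary for some classes \citep{Jia}. \citet{MFR} obtain polynomial bounds from a simulator when the optimal value function is representable, and they distinguish policies that call the simulator from those that do not.

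Two recent papers are closest to ours. \citet{KLS} introduce our training model under the name \emph{hybrid resets}. They learn arbitrary policy classes efficiently in block MDPs with few latent states, under a one-step (pushforward) coverage condition. \citet{Li} allows resets but no branching from visited states. For a class containing an optimal policy, and under pushforward coverage, he finds the complexity $\exp(\Theta(\sqrt H))$. Our backward pass over blocks follows his blockwise version of the algorithm of \citet{PSDP}. His exponent balances block length against error amplification. Ours balances block length against the size of a search, and it needs neither of his two assumptions. To our knowledge, neither a subexponential bound at our level of generality nor a two-budget characterization has been published.

We also borrow several tools. These are temporally extended actions \citep{SPS}, choosing among policies by simulation \citep{CGC}, a budget for unusual branches \citep{HG}, and greedy construction of portfolios \citep{SG}. Asking that no outside policy improve much on a menu resembles stability in committee selection \citep{JMW}. Our value estimator combines sparse sampling \citep{KMN02} with multilevel Monte Carlo \citep{Giles}, which has been applied to nested expectations and MDPs before \citep{SW,MRZ}. Hiding a state behind a random name is a standard lower bound device, used by \citet{KLS} among others.

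\section{Problem Formulation}
Consider an MDP with disjoint measurable state spaces $\mathcal S_0,\dots,\mathcal S_H$, called layers, and an action set $\mathcal A$ of size $A\ge2$. It has an initial distribution $\nu$, a transition kernel $p(\cdot\,|\,s,a)$ from each layer to the next, and rewards $r(s,a)\ge0$. We are given a finite class $\bPi$ of deterministic measurable policies and sampling access to distributions $\rho_h$ on $\mathcal S_h$, $0\le h<H$. For a policy $\pi$, let $J(\pi)$ be its expected total reward from $\nu$, and let $\nu_h^\pi$ be its state distribution in layer $h$. Logarithms are natural unless a base is shown.

A \emph{method} has two stages.
\begin{itemize}
\item \emph{Training} makes at most $N$ simulator calls. A call either draws a state from $\nu$ or some $\rho_h$, or is a \emph{transition call}. A transition call takes a previously obtained state $s$ and an action $a$, and returns $r(s,a)$ and an independent draw from $p(\cdot\,|\,s,a)$.
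\item The resulting \emph{agent} plays an episode from $\nu$ and makes at most $M$ transition calls while doing so. Each is made at a state that was visited, or returned by a call, in that episode.
\end{itemize}
The agent may use everything learned in training and everything seen in the current episode. Memory and computation are free. We write $J(\mathrm{agent})$ for its expected total reward given the training data.

Fix $C\ge2$ and $0<\epsilon\le1/16$. A policy $\pi$ is \emph{covered} if $\nu^\pi_h\le C\rho_h$, as measures, for all $h<H$. A method \emph{succeeds} on an instance if, with probability at least $3/4$ over training,
\begin{equation}
J(\mathrm{agent})\ge J(\pi)-\epsilon\qquad\text{for every covered }\pi\in\bPi .
\label{eq:goal}
\end{equation}
For given $H,A,C,\epsilon$, let $M^*(N)$ be the least $M$ for which one method with budgets $(N,M)$ succeeds on every instance that has $|\bPi|\le A^H$ and satisfies Assumptions~\ref{as:return} and~\ref{as:conc} below. The method knows these parameters, the state spaces, and $\bPi$.

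\section{Menu-Based Tree Search Algorithm}
Choose $K\ge1$ and integers $d_1,\dots,d_K\ge1$ and $d_{K+1}\ge0$ with sum $H$. Put $h_k=H-d_1-\dots-d_k$, so that $h_0=H$. \emph{Block $k$} consists of layers $h_k,\dots,h_{k-1}-1$. Thus block $1$ ends the episode, and block $K+1$, which may be empty, begins it. For $s\in\mathcal S_{h_k}$, define
\[
(T_{k,\pi}V)(s)=\E\,[R+V(s')],
\]
where $R$ is the reward and $s'$ the final state when $\pi$ is followed from $s$ through block $k$.

Let $m=\lceil 8C/\epsilon\rceil$. An \emph{option} is a pair $(\pi,\ell)$ with $\pi\in\bPi$ and \emph{price} $\ell\in\{0,\dots,K-1\}$. A \emph{menu} is a set of options. It is \emph{small} if it has at least one option of price $0$ and at most $m2^{\ell+1}$ options of each price $\ell$. Training produces a small menu $\mathcal O_k$ for each block $k\le K$. The agent pays for options from a \emph{credit} $b\in\{0,\dots,K-1\}$. Starting from $U_0=0$, the menus define the values
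\begin{equation}
Q_k(s,\pi,b)=\bigl(T_{k,\pi}U_{k-1}(\cdot,b)\bigr)(s),\qquad
U_k(s,b)=\max_{(\pi,\ell)\in\mathcal O_k,\ \ell\le b}Q_k(s,\pi,b-\ell).
\label{eq:values}
\end{equation}
The first formula also defines $Q_{K+1}$. By induction, both functions are nondecreasing in $b$. They are never stored, and are estimated by simulation when needed. Figure~\ref{fig:alg} gives the procedure.

\medskip\noindent\textbf{Training Phase.} Iteration $k$ runs a full-width search, $\Expand_k$, through block $k$. Its leaves are evaluated by $\Search_{k-1}$, a narrow search over the earlier menus. The subroutine $\Select$ then finds a menu that no single policy in $\bPi$ improves by much on the sampled states.

\medskip\noindent\textbf{Decision Phase.} At the start of each block, the agent searches over the options it can afford and commits to one for the whole block. Block $K+1$ has no menu, so it is searched at full width. It is needed only when the training budget is too small to treat the whole horizon.

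\begin{figure}[h]
\centering
\fbox{\parbox{0.92\textwidth}{\small
\emph{Training.} For $k=1,\dots,K$:
\begin{enumerate}
\item Draw $n$ independent states $s^1,\dots,s^n$ from $\rho_{h_k}$.
\item Run $\Expand_k(s^i)$ for each $i$ to obtain $\hat Q_k(s^i,\pi,b)$ for all $\pi$ and $b$.
\item Apply $\Select$ to these estimates. The resulting menu $\mathcal O_k$ defines $\Search_k$.
\end{enumerate}
\emph{Episode.} Set $b=K-1$.
\begin{enumerate}\setcounter{enumi}{3}
\item If $d_{K+1}>0$, run $\Expand_{K+1}$ at the initial state $s$. Follow a maximizer of $\hat Q_{K+1}(s,\cdot,b)$ through block $K+1$.
\item For $k=K,\dots,1$, run $\Search_k(s,b,t_0)$ at the current state $s$ and take the option $(\pi,\ell)$ with the highest score. Follow $\pi$ through block $k$ and replace $b$ by $b-\ell$.
\end{enumerate}}}
\caption{Menu-Based Tree Search Algorithm}
\label{fig:alg}
\end{figure}

\section{Subroutines and Assumptions}
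We now specify the three subroutines. For a failure probability $\delta\in(0,1)$, set
\begin{gather*}
\xi=\frac1{mK},\qquad t_0=\Bigl\lceil\log_2\frac2\xi\Bigr\rceil,\qquad
n=\Bigl\lceil\xi^{-2}\Bigl(m2^{K+2}\log(2|\bPi|)+\log\frac{2K}\delta\Bigr)\Bigr\rceil,\\
\delta'=\frac{\delta}{2Knm},\qquad n'=\Bigl\lceil8\xi^{-2}\log\frac{2K|\bPi|}{\delta'}\Bigr\rceil .
\end{gather*}
Plain sparse sampling would pay a power of $1/\xi$ in every block. A multilevel estimator pays it only once.

\begin{definition}[$\Search$ Subroutine]\label{def:search}
$\Search_0$ returns $0$. For $k\ge1$ and an integer $t\ge1$, $\Search_k(s,b,t)$ scores each $(\pi,\ell)\in\mathcal O_k$ with $\ell\le b$ as follows. A \emph{level-$i$ sample} simulates $\pi$ once through block $k$, obtaining $(R,s')$, and returns $X_i-X_{i-1}$, where
\[
X_0=0,\qquad X_j=R+\Search_{k-1}(s',b-\ell,j)\quad(j\ge1).
\]
A \emph{basic estimate} is the sum, over $i=1,\dots,t+4$, of the average of $6\cdot8^{t+4-i}$ level-$i$ samples. The \emph{score} is the median of $2r_\ell-1$ basic estimates, where $r_\ell=\lceil\log_2m\rceil+\ell+1$. All samples are independent. The subroutine returns the highest score, clipped to $[0,1]$.
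\end{definition}

\begin{definition}[$\Expand$ Subroutine]\label{def:expand}
$\Expand_k(s)$ builds $n'$ independent trees of depth $d_k$ from $s$, sampling one child for each action at each internal node. At every leaf $s'$ and for every credit $b$, it calls $\Search_{k-1}(s',b,t_0)$. A policy $\pi$ selects one path in each tree. Let $\tilde Q(\pi,b)$ be the average over the trees of the reward on this path plus the result at its leaf. The output is
\[
\hat Q_k(s,\pi,b)=\min\Bigl\{1,\ \max_{0\le b'\le b}\tilde Q(\pi,b')\Bigr\}.
\]
\end{definition}

\begin{definition}[$\Select$ Subroutine]\label{def:select}
Put $\hat Q_k=0$ at negative credit, interpret an empty maximum as $0$, and let
\[
F(\mathcal O)=\frac1n\sum_{i=1}^n\sum_{b=0}^{K-1}\ \max_{(\pi,\ell)\in\mathcal O}\hat Q_k(s^i,\pi,b-\ell).
\]
Start from the empty menu and process the prices in the order $\ell=K-1,\dots,0$. As long as some option of price $\ell$ increases $F$ by more than $2^{-\ell}/m$, add one such option. If the final menu has no option of price $0$, add an arbitrary one.
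\end{definition}

The analysis uses two assumptions on the problem.

\begin{assumption}[Bounded Return]\label{as:return}
From any state and under any rule for choosing actions, the remaining rewards sum to at most $1$ almost surely.
\end{assumption}

\begin{assumption}[Concentrability]\label{as:conc}
At least one policy in $\bPi$ is covered.
\end{assumption}

Assumption~\ref{as:conc} only ensures that the benchmark in \eqref{eq:goal} exists. The condition of \citet{Munos}, as used by \citet{JEL}, bounds the density ratio for every sequence of policies. Here even the agent's own state distribution need not be covered.

\section{Sample Complexity Analysis}
We measure the quality of the $k$th menu by the \emph{true loss}
\[
\mathcal L_k=\max_{\pi\in\bPi}\ \E_{s\sim\rho_{h_k}}\sum_{b=0}^{K-1}\bigl[Q_k(s,\pi,b)-U_k(s,b)\bigr]_+ .
\]
Because of the positive part, a gain at one state cannot offset a shortfall at another. This is what permits a change of measure from $\rho_{h_k}$ to $\nu^\pi_{h_k}$. A single policy generally cannot make such a loss small, but a menu can. The supplementary material proves every statement in this section.

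\begin{lemma}[From Loss to Performance]\label{lem:perf}
Every covered $\pi\in\bPi$ satisfies
\[
J(\pi)\le\E_{s\sim\nu}\,Q_{K+1}(s,\pi,K-1)+\frac CK\sum_{k=1}^K\mathcal L_k .
\]
\end{lemma}

The losses are averaged over the blocks, so a loss of order $1/m$ in each block is enough. This is the purpose of the prices. Without them, the same argument adds the losses and calls for menus of order $mK$ policies, which multiplies the size of the search by $K^K$. The next lemma shows that a loss of order $1/m$ is attainable, although $\mathcal L_k$ is a sum of $K$ terms.

\begin{lemma}[Menu Size]\label{lem:menu}
$\Select$ returns a small menu. Adding any option of price $0$ to it increases $F$ by at most $1/m$.
\end{lemma}
\begin{proof}[Sketch of Proof]
The estimates are nondecreasing in the credit and lie in $[0,1]$. Hence lowering the price of any set of options by one increases $F$ by at most $1$, however large the set is. Each option chosen at price $\ell$ gains more than $2^{-\ell}/m$, but would have gained at most half of that at price $\ell+1$. These differences sum to at most $1$.
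\end{proof}

Expensive options are numerous, but the credit limits how often one path can use them. The search therefore grows by a factor of little more than $m$ per block.

\begin{lemma}[Cost of the Narrow Search]\label{lem:search}
There is an absolute constant $c_0$ such that the following holds with $\lambda_+=c_0\,m\log m$. If the menus are small, $\Search_k(s,b,t)$ makes at most $H4^b\lambda_+^k16^t$ calls. The largest absolute error $Z$ of its scores, as estimates of the values $Q_k(s,\pi,b-\ell)$, satisfies $\E Z^2\le4^{-t}$. In particular, its output estimates $U_k(s,b)$ with mean squared error at most $4^{-t}$.
\end{lemma}

\begin{lemma}[Error of One Iteration]\label{lem:iter}
Fix small menus $\mathcal O_1,\dots,\mathcal O_{k-1}$.
\begin{enumerate}
\item[(a)] For $k\le K+1$ and any $s$, with probability at least $1-\delta'$, all outputs of $\Expand_k(s)$ are within $\xi$ of the corresponding values $Q_k(s,\pi,b)$.
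\item[(b)] For $k\le K$, iteration $k$ achieves $\mathcal L_k\le4/m$ with probability at least $1-\delta/K$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumptions~\ref{as:return} and~\ref{as:conc}, the algorithm of Figure~\ref{fig:alg} satisfies \eqref{eq:goal} with probability at least $1-\delta$. Its budgets obey
\[
N\le\Gamma\max_{1\le k\le K}A^{d_k}\lambda_+^{k},\qquad M\le\Gamma A^{d_{K+1}}\lambda_+^K,
\]
where $\Gamma=8^K\bigl(Hm\log(2|\bPi|/\delta)\bigr)^{c_1}$ and $c_1$ is an absolute constant.
\end{theorem}

The lower bound has the same form, with $\lambda_-=C/(16\epsilon)\ge2$ in place of $\lambda_+$. Its block lengths describe the hard instance and place no restriction on the method.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d_1+\dots+d_{K+1}=H$ with $K\ge1$ and $A^{d_k}\ge2\lambda_-$ for $k\le K$. Put $N_-=\min_{1\le k\le K}A^{d_k}\lambda_-^{k-1}$, and let $\bPi$ consist of the $A^H$ fixed action sequences. There is a family of finite MDPs with deterministic transitions, in each of which all of $\bPi$ is covered and some member of $\bPi$ is optimal from $\nu$, such that any method that succeeds on the whole family satisfies
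\begin{align*}
\textup{(a)}\quad&\frac{N+M+1}{N_-}+\frac{M+1}{(2\lambda_-)^K}>\frac12&&\text{if }d_{K+1}=0,\\
\textup{(b)}\quad&\frac N{N_-}+\frac N{(2\lambda_-)^K}+\frac{M+1}{A^{d_{K+1}}}>\frac12&&\text{if }d_{K+1}>0.
\end{align*}
\end{theorem}

Optimizing the block lengths in the two theorems gives our main result.

\begin{theorem}[Exchange Rate]\label{thm:law}
Fix $A$. Let $H\to\infty$, and suppose that $\kappa=\log(C/\epsilon)$ satisfies $\kappa\to\infty$ and $\kappa=o(H)$. Put $L=\sqrt{2H\kappa\log A}$.
\begin{enumerate}
\item[(i)] If $\log N=(t+o(1))L$ for a fixed $t\in(0,1)$, then
\[
\log M^*(N)=(1-t^2+o(1))\,H\log A .
\]
\item[(ii)] If $\log N\ge(1+\eta)L$ for a fixed $\eta>0$, and $\log N=o\bigl(H\kappa/(\kappa+\log H)\bigr)$, then
\[
\log M^*(N)=(1+o(1))\Bigl(\log N-\sqrt{\log^2N-L^2}\Bigr).
\]
\end{enumerate}
\end{theorem}

Part (ii) gives \eqref{eq:law}. Since $L=o(H)$ and $M^*$ is nonincreasing, the two parts also show that the least total budget $N+M$ is $e^{(1+o(1))L}$. For example, with $C$ fixed and $\epsilon=1/H$, part (ii) covers every subexponential training budget beyond $e^{(1+\eta)L}$.

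Part (i) depends on the rule that decision-time search starts from states of the current episode. An agent allowed to draw from $\rho_h$, or to restart from stored training states, could postpone its training until the episode begins. Theorem~\ref{thm:lower}(a) and part (ii) remain valid for such agents.

\begin{corollary}[Fixed Accuracy]\label{cor:fixed}
Fix $A$, $C$ and $\epsilon$. There are constants $c,c'>0$ such that, for large $H$:
\begin{enumerate}
\item[(i)] $M^*(N)=0$ requires $N\ge A^H/4-1$;
\item[(ii)] if $\log N\le c\sqrt H$, then $\log M^*(N)=\Omega(H)$;
\item[(iii)] if $c'\sqrt H\le\log N\le H/\log H$, then $\log M^*(N)=\Theta(H/\log N)$.
\end{enumerate}
\end{corollary}

Thus a search budget polynomial in $H$ already reduces the training cost from $\Omega(A^H)$ to $e^{H/\log H}$. The upper bound also transfers to the discounted model of \citet{JEL}. Write $P_\pi$ for the transition operator of $\pi$ and $V^\pi$ for its discounted value.

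\begin{corollary}[Discounted Problems]\label{cor:disc}
Consider an MDP with discount factor $\gamma<1$, rewards in $[0,R_{\max}]$, a finite class $\bPi$, and one sampling distribution $\rho$. Suppose that $\pi\in\bPi$ satisfies $\gamma^h\nu P_\pi^h\le B\rho$ for all $h\ge0$, with $B$ known. Put $H=\lceil\log(2/\epsilon)/(1-\gamma)\rceil$. With probability at least $1-\delta$, the algorithm yields an agent with discounted return at least $\int V^\pi d\nu-\epsilon R_{\max}/(1-\gamma)$, using
\[
N,\,M\le\exp\Bigl(O\bigl(\sqrt{H\log A\,\log(B/\epsilon)}\bigr)\Bigr)\cdot\mathrm{poly}\bigl(A,H,B/\epsilon,\log(2|\bPi|/\delta)\bigr).
\]
\end{corollary}

Assumption 5 of \citet{JEL} implies this coverage condition for every policy, with $B$ equal to their coefficient $B_\gamma$. For finite classes, decision-time search therefore replaces both of their approximation terms by the suboptimality of the best policy in the class, at the subexponential cost above.

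\medskip\noindent\textbf{Search Depth.} \citet{JEL} ask how deep the training searches should be. For the present algorithm, the proof of Theorem~\ref{thm:law} gives the asymptotically optimal schedule
\[
d_k\approx\log_AN-k\log_A(C/\epsilon).
\]
The depth is greatest at the end of the episode, where leaves are cheap to evaluate. It decreases linearly as the leaf evaluator grows, so that all iterations have about the same cost on the logarithmic scale.

\section{Case Study: Trees with a Planted Path}\label{sec:case}
We now describe the family behind Theorem~\ref{thm:lower}. Each nontrivial initial state is the root of a random tree that may have many rewarding paths. One path is shared by all of these trees, and the accidental ones hide it.

\medskip\noindent\textbf{Dynamics.} Let $D$ be a large integer coprime to $A$, and identify $\mathcal A$ with $\{0,\dots,A-1\}$. A state in layer $h$ is a pair $(z,u)$, where $z:\mathcal A^{H-h}\to\{0,1\}$ gives the payoff of each remaining action sequence and $u\in\mathbb Z_D$ is a counter. Action $a$ leads to $(z(a\,\cdot),\,Au+a)$. The only reward is $z(a)$, paid in layer $H-1$. The states of each layer are renamed by an independent uniformly random permutation, and the method sees only the names.

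\medskip\noindent\textbf{Random Trees.} Let $q=8\epsilon/C=1/(2\lambda_-)$. Draw independent uniform \emph{secrets} $\theta_k\in\mathcal A^{d_k}$ for $k\le K+1$. An instance is determined by the secrets and the names.

Suppose layer $h$ lies in block $k\le K$. Split a remaining action sequence as $w=(w_k,\dots,w_1)$, where $w_k$ fills the rest of block $k$ and $w_j$ fills block $j$ for $j<k$. Its \emph{prefixes} are the $k$ sequences $(w_k,\dots,w_j)$, $1\le j\le k$. Give every possible prefix an independent coin that equals $1$ with probability $q$. A prefix $(w_k,\dots,w_j)$ is \emph{open} if its coin is $1$, or if $j<k$ and $w_j=\theta_j$. Set $z(w)=1$ exactly when all prefixes of $w$ are open, and call the resulting law $\mathsf N_h$.

The law $\mathsf L_h$ is defined in the same way, except that the prefix formed by the last $h_{k-1}-h$ letters of $\theta_k$ is also open. This has the same effect as conditioning one coin to equal $1$, so
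\begin{equation}
\mathsf L_h\le\mathsf N_h/q .
\label{eq:dom}
\end{equation}
Block $K+1$ is a combination lock. For $h$ in this block, $z(w)=0$ unless $w$ begins with the last $h_K-h$ letters of $\theta_{K+1}$, and the function that follows those letters has law $\mathsf L_{h_K}$. We denote this law by both $\mathsf L_h$ and $\mathsf N_h$, so \eqref{eq:dom} still holds.

\medskip\noindent\textbf{Sampling Distributions.} Let $\mathsf Z$ be the point mass at the zero function. With the counter uniform and independent of $z$, set
\[
\nu=4\epsilon\,\mathsf L_0+(1-4\epsilon)\,\mathsf Z,\qquad\rho_h=\tfrac12\mathsf N_h+\tfrac12\mathsf Z .
\]

\medskip\noindent\textbf{Consequences.} A state sampled inside block $k\le K$ carries no information about $\theta_k$. To detect that secret, a method must enter the block from above, guess $d_k$ letters, and then pass $k-1$ further blocks. This takes about $A^{d_k}\lambda_-^{k-1}$ trials. An agent that has not detected the secrets must find an accidental path in a fresh tree, which takes about $q^{-K}$ trials. These two costs correspond to $\Expand$ and $\Search$.

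\section{Conclusion \& Future Work}
We have determined the worst-case trade-off between training and decision-time simulation for competing with a covered policy in a finite class. The leading constant is sharp in the regime of Theorem~\ref{thm:law}, and a feedback loop over menus of policies attains it.

Three questions remain. First, our hard instances cover every policy in the class, but not every policy of the MDP, so the rate under all-policy concentrability may be better. Second, we count only simulator calls, and $\Select$ optimizes over $\bPi$, which may be computationally hard. Third, we have not treated self-play, where both players would need menus.

\appendix
\section*{Supplementary Material}

\section{Outline}
Sections~\ref{app:perf}--\ref{app:iter} prove the four lemmas, and Section~\ref{app:upper} combines them into Theorem~\ref{thm:upper}. Section~\ref{app:lower} proves Theorem~\ref{thm:lower}. Sections~\ref{app:law} and~\ref{app:cor} choose block lengths to obtain Theorem~\ref{thm:law} and the corollaries.

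Each $U_k(s,b)$ is the expected remaining reward of a rule for choosing actions, namely the rule that always takes a maximizing option in \eqref{eq:values}. By Assumption~\ref{as:return}, $U_k$ and $Q_k$ therefore lie in $[0,1]$. For the same reason, $R+U_{k-1}(s',b)\in[0,1]$ almost surely after any rollout through block $k$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:perf}}\label{app:perf}
Let $\bar U_k=K^{-1}\sum_{b=0}^{K-1}U_k(\cdot,b)$. Run $\pi$ from $\nu$, and let $R_k$ be its reward in block $k$. For $1\le k\le K$, coverage gives
\[
\E\bigl[R_k+\bar U_{k-1}(s_{h_{k-1}})-\bar U_k(s_{h_k})\bigr]
=\frac1K\,\E_{s\sim\nu^\pi_{h_k}}\sum_{b=0}^{K-1}\bigl[Q_k(s,\pi,b)-U_k(s,b)\bigr]\le\frac CK\,\mathcal L_k .
\]
Sum over $k$, use $\bar U_0=0$, and add $\E R_{K+1}$ to both sides. This yields
\[
J(\pi)\le\E\bigl[R_{K+1}+\bar U_K(s_{h_K})\bigr]+\frac CK\sum_{k=1}^K\mathcal L_k .
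\]
Monotonicity in the credit gives $\bar U_K\le U_K(\cdot,K-1)$, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:menu}}
Fix $\ell$. Let $\mathcal O$ be the menu just before price $\ell$ is processed, and let $P$ be the set of policies added at that price. Write $P_j=P\times\{j\}$, and extend $F$ to price $K$ by the same formula. The selection rule gives
\begin{equation}
F(\mathcal O\cup P_\ell)\ge F(\mathcal O)+|P|\,2^{-\ell}/m .
\label{eq:m1}
\end{equation}
Any one option of price $\ell+1$ increases $F(\mathcal O)$ by at most $2^{-\ell-1}/m$. For $\ell<K-1$ this is the stopping rule at the previous price. For $\ell=K-1$ the increase is zero. Since $[\max_ix_i-v]_+\le\sum_i[x_i-v]_+$, we get
\begin{equation}
F(\mathcal O\cup P_{\ell+1})\le F(\mathcal O)+|P|\,2^{-\ell-1}/m .
\label{eq:m2}
\end{equation}
Now fix a sampled state $s^i$. Put $g(b)=\max_{\pi\in P}\hat Q_k(s^i,\pi,b-\ell)$, and let $v(b)$ be the maximum over $\mathcal O$ that appears in $F(\mathcal O)$. By Definition~\ref{def:expand}, $g$ is nondecreasing with values in $[0,1]$. Hence
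\[
\sum_{b=0}^{K-1}\bigl(\max\{v(b),g(b)\}-\max\{v(b),g(b-1)\}\bigr)\le\sum_{b=0}^{K-1}\bigl(g(b)-g(b-1)\bigr)\le1 .
\]
Averaging over $i$ gives $F(\mathcal O\cup P_\ell)\le F(\mathcal O\cup P_{\ell+1})+1$. Together with \eqref{eq:m1} and \eqref{eq:m2}, this shows $|P|\le m2^{\ell+1}$.

The second claim is the stopping rule at price $0$. If an arbitrary option is added at the end, it is the only one of price $0$, and adding it cannot increase the gain of any other option. \qed

\subsection{Proof of Lemma~\ref{lem:search}}
We use induction on $k$, for all $s,b,t$ simultaneously. For $k=0$ the output is exact and costs nothing. Let $k\ge1$, and fix an option $(\pi,\ell)$ with $\ell\le b$.

\emph{Basic estimates.} Put $Y=R+U_{k-1}(s',b-\ell)$, so that $\E Y=Q_k(s,\pi,b-\ell)$. We have $\E(X_i-Y)^2\le4^{-i}$ for all $i\ge0$. For $i\ge1$ this is the induction hypothesis, and for $i=0$ it holds because $Y\in[0,1]$. By the triangle inequality, $\E(X_i-X_{i-1})^2\le9\cdot4^{-i}$.

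The mean of a basic estimate telescopes to $\E X_{t+4}$, so its squared bias is at most $4^{-t-4}$. Its variance is at most
\[
\sum_{i=1}^{t+4}\frac{9\cdot4^{-i}}{6\cdot8^{t+4-i}}=\frac32\,4^{-t-4}\sum_{i=1}^{t+4}2^{-(t+4-i)}\le3\cdot4^{-t-4}.
\]
Its mean squared error is therefore at most $\sigma^2$, where $\sigma=2^{-t-3}$.

\emph{Scores.} If a median has error above $x\sigma$, then so do at least $r_\ell$ of its $2r_\ell-1$ basic estimates. By Markov's inequality each does so with probability at most $x^{-2}$. For $x\ge4$, since $r_\ell\ge2$, the probability for the median is at most
\[
4^{r_\ell}x^{-2r_\ell}\le4^{-r_\ell}(4/x)^4 .
\]
The menu is small, and $\sum_{\ell\ge0}m2^{\ell+1}4^{-r_\ell}\le1$. A union bound gives $\Prob(Z>x\sigma)\le(4/x)^4$ for $x\ge4$. Thus
\[
\E Z^2\le\sigma^2\Bigl(16+\int_4^\infty2x\,(4/x)^4\,dx\Bigr)=32\sigma^2\le4^{-t}.
\]
The clipped maximum score is within $Z$ of $U_k(s,b)$.

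\emph{Cost.} Let $W=H4^{b-\ell}\lambda_+^{k-1}\ge H$. A level-$i$ sample costs at most $H+W16^i+W16^{i-1}\le2W16^i$ calls. A basic estimate then costs at most
\[
\sum_{i=1}^{t+4}12\,W\,8^{t+4-i}16^i\le24\cdot16^{t+4}\,W .
\]
Summing over repetitions and options, the total is at most
\[
H4^b\lambda_+^{k-1}16^t\cdot96\cdot16^4\,m\sum_{\ell\ge0}2^{-\ell}r_\ell .
\]
The last sum equals $2\lceil\log_2m\rceil+4$. A sufficiently large absolute constant $c_0$ completes the induction. \qed

\subsection{Proof of Lemma~\ref{lem:iter}}\label{app:iter}
(a) In each tree, the path selected by $\pi$ is distributed as a rollout of $\pi$. So $\tilde Q(\pi,b)$ averages $n'$ independent variables in $[0,2]$. By Lemma~\ref{lem:search}, their mean is within $2^{-t_0}\le\xi/2$ of $Q_k(s,\pi,b)$. Hoeffding's inequality bounds the probability of a further deviation above $\xi/2$ by $2e^{-n'\xi^2/8}\le\delta'/(K|\bPi|)$. Take a union bound over $\pi$ and $b$. Since $Q_k$ is nondecreasing in $b$ and at most $1$, passing from $\tilde Q$ to $\hat Q_k$ does not increase the largest error.

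(b) The function $Q_k$ is determined by the earlier menus. For a small menu $\mathcal O$ and $\pi\in\bPi$, define
\[
G_{\mathcal O,\pi}(s)=\sum_{b=0}^{K-1}\Bigl[Q_k(s,\pi,b)-\max_{(\pi',\ell)\in\mathcal O,\ \ell\le b}Q_k(s,\pi',b-\ell)\Bigr]_+\in[0,K].
\]
Define $\hat G_{\mathcal O,\pi}(s^i)$ in the same way from $\hat Q_k$. There are at most $(|\bPi|+1)^{m2^{K+1}}$ small menus, and hence at most $(2|\bPi|)^{m2^{K+2}}$ pairs $(\mathcal O,\pi)$. For each pair, Hoeffding's inequality shows that
\[
\E_{\rho_{h_k}}G_{\mathcal O,\pi}\le\frac1n\sum_{i=1}^nG_{\mathcal O,\pi}(s^i)+\frac1m
\]
fails with probability at most $e^{-2n\xi^2}$. By the choice of $n$, it holds for all pairs except with probability $\delta/(2K)$.

By (a), all $n$ calls to $\Expand_k$ are accurate except with probability $n\delta'\le\delta/(2K)$. In that case $|G_{\mathcal O,\pi}(s^i)-\hat G_{\mathcal O,\pi}(s^i)|\le2K\xi=2/m$ for all $i$, $\mathcal O$ and $\pi$. Finally, by Lemma~\ref{lem:menu}, $\mathcal O_k$ is small and
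\[
\frac1n\sum_{i=1}^n\hat G_{\mathcal O_k,\pi}(s^i)=F(\mathcal O_k\cup\{(\pi,0)\})-F(\mathcal O_k)\le\frac1m .
\]
Combining the three bounds gives $\mathcal L_k\le4/m$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\emph{Performance.} Apply Lemma~\ref{lem:iter}(b) conditionally on the earlier iterations. With probability at least $1-\delta$, all losses are at most $4/m$. Fix such an outcome of training.

We claim that from state $s$ at the start of block $k\le K$, with credit $b$, the agent collects at least $U_k(s,b)-k\xi$ in expectation. By Lemma~\ref{lem:search}, the option it selects satisfies
\[
\E\,Q_k(s,\pi,b-\ell)\ge U_k(s,b)-2\,\E Z\ge U_k(s,b)-\xi .
\]
The real transitions are independent of the simulated ones, so the claim follows by induction on $k$.

By Lemma~\ref{lem:iter}(a), the policy chosen in Step 4 falls short of $\max_\pi Q_{K+1}(s,\pi,K-1)$ by at most $2\xi+\delta'\le3/m$ in expectation. If block $K+1$ is empty, nothing is lost there. Using $K\xi=1/m$ and Lemma~\ref{lem:perf}, every covered $\pi\in\bPi$ satisfies
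\[
J(\mathrm{agent})\ge\E_{s\sim\nu}\,Q_{K+1}(s,\pi,K-1)-\frac4m\ge J(\pi)-\frac{4C+4}m\ge J(\pi)-\epsilon .
\]

\emph{Cost.} The menus are always small. A tree of depth $d_k$ has at most $2A^{d_k}$ edges, so $\Expand_k$ makes at most
\[
n'A^{d_k}\bigl(2+KH4^K\lambda_+^{k-1}16^{t_0}\bigr)
\]
calls. Since $K\le H$, the quantities $16^{t_0}$, $n'$ and $n/2^K$ are bounded by a fixed polynomial in $Hm\log(2|\bPi|/\delta)$. Training uses $n$ draws and $n$ runs of $\Expand_k$ for each $k\le K$. An episode uses at most one run of $\Expand_{K+1}$ and $K$ runs of $\Search$. Both budget bounds follow. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the family of Section~\ref{sec:case}. It satisfies Assumption~\ref{as:return}.

\emph{Step 1: coverage and optimality.} A fixed action maps each of $\mathsf L_h$ and $\mathsf N_h$ to a mixture of $\mathsf L_{h+1}$, $\mathsf N_{h+1}$ and $\mathsf Z$. Indeed, inside a block $k\le K$, it maps $\mathsf N_h$ to $\mathsf N_{h+1}$. It maps $\mathsf L_h$ to $\mathsf L_{h+1}$ if it is the secret letter, and to $\mathsf N_{h+1}$ otherwise. At the end of a block, an open prefix leads to $\mathsf L_{h+1}$ and any other leads to $\mathsf Z$. In the lock, the image is $\mathsf L_{h+1}$ or $\mathsf Z$.

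The map $u\mapsto Au+a$ is a bijection of $\mathbb Z_D$, so the counter stays uniform and independent of $z$. By \eqref{eq:dom} and $C\ge2$, every fixed action sequence $\pi$ satisfies
\[
\nu^\pi_h\le\frac{4\epsilon}q\,\mathsf N_h+\mathsf Z=\frac C2\,\mathsf N_h+\mathsf Z\le C\rho_h .
\]
Call the episode \emph{live} if its initial state comes from the component $\mathsf L_0$. The sequence $(\theta_{K+1},\dots,\theta_1)$ earns $1$ in every live episode, and no policy earns anything in the others. It is therefore optimal from $\nu$, with value $4\epsilon$.

A successful method has expected return at least $\frac34\cdot3\epsilon$ on each instance. Averaged over the family, it earns $1$ in a live episode with probability at least $9/16$. From now on we condition on the episode being live.

\emph{Step 2: names are uninformative.} Call each state drawn from $\nu$ or some $\rho_h$ a \emph{root}. There are at most $N+M+1$ roots, even if draws are allowed during the episode. Sample their counters in advance. A word of length $i$ takes counter $u$ to $A^iu+v$, where $v<A^i$ is the word read in base $A$. For $D>A^H$, distinct words of equal length from one root thus reach distinct states.

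For two different roots, any fixed choice of starting layers and words gives equal counters with probability $1/D$. The number of choices does not depend on $D$. For large $D$, the probability of any such coincidence is less than $1/16$. This event depends only on the counters.

When there is no coincidence, distinct pairs of a root and a word give distinct states. Each new name is then uniform among the unused names of its layer, whatever the hidden functions are. The method can therefore be simulated by an algorithm that generates the names itself, requests roots, and makes \emph{queries} $z(w)$ for complete action sequences $w$. It makes at most $N$ queries in training and $M+1$ in the episode, counting the sequence actually played. Say that it \emph{wins} if some query to the episode's root returns $1$. By Step 1, it wins with probability greater than $1/2$.

\emph{Step 3: the secrets are hard to detect.} Define a \emph{blank} model with the same coins and the same lock, in which a prefix is open only if its coin is $1$. The secrets $\theta_1,\dots,\theta_K$ play no part in it. Sample in advance a supply of roots for each sampling distribution, and run the algorithm in both models with the same randomness. We claim that the runs differ within the first $T$ queries with probability at most $T/N_-$.

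Call a coin \emph{exposed} if the coins of all shorter prefixes on its path equal $1$. Condition on the algorithm's randomness, on $\theta_{K+1}$, on the mixture component of each root, and on the positions and values of all exposed coins. This determines the blank run. Whether a given configuration is the exposed one depends only on the coins in that configuration. Hence the unexposed coins and $\theta_1,\dots,\theta_K$ remain independent, with their original laws.

Consider one query $w$ of the blank run. Its two answers can differ only if one of its coins is $0$. Let $j$ be the block at which the first such prefix ends. This index is determined by the conditioning, and all later coins on the path are unexposed.

For the true answer to be $1$, that prefix must be opened by a secret. Among the roots that can be drawn, this requires the full equality $w_j=\theta_j$, because a root drawn from $\rho_h$ in block $j$ has no secret planted in that block. In addition, for each $i<j$, either the coin at block $i$ is $1$ or $w_i=\theta_i$. Since $A^{-d_i}\le q$, the conditional probability of all this is at most
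\[
A^{-d_j}\prod_{i<j}\bigl(q+A^{-d_i}\bigr)\le A^{-d_j}(2q)^{j-1}\le1/N_- .
\]
A union bound over the first $T$ queries of the blank run proves the claim.

\emph{Step 4: part (a).} In the blank model, consider the run in which every query to the episode's root is answered by $0$. The at most $M+1$ sequences it asks there are independent of that root's coins. Each has blank value $1$ with probability $q^K$. If none does, this run is the blank run, and the algorithm does not win. So it wins in the blank model with probability at most $(M+1)q^K$.

By Step 3 with $T=N+M+1$, it wins in the true model with probability at most $(N+M+1)/N_-+(M+1)q^K$. Step 2 now gives (a). This argument allows queries to other roots during the episode.

\emph{Step 5: part (b).} Define the \emph{muted} training run as the blank run in which every query to a root in block $K+1$ is answered by $0$. These roots include all draws from $\nu$. The muted run is independent of $\theta_{K+1}$ and of the coins of those roots. Each muted query has blank value $1$ with probability at most $q^K$. With Step 3 for $T=N$, the true and muted training runs therefore agree except with probability $N/N_-+Nq^K$.

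Continue the muted run through the episode, answering every query by $0$. All of these queries concern the episode's root. They are independent of $\theta_{K+1}$, so the probability that one of them begins with $\theta_{K+1}$ is at most $(M+1)A^{-d_{K+1}}$. If none does and the training runs agree, then this is the true run, and the algorithm does not win. Step 2 now gives (b). \qed

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}
Write $x=\log N$, $a=\log A$ and $\kappa_\pm=\log\lambda_\pm$. Since $\kappa\to\infty$, we have $\kappa_\pm=(1+o(1))\kappa$. With $\delta=1/4$ and $|\bPi|\le A^H$, we have $\Gamma\le e^{3K+g}$ for some $g=O(\kappa+\log H)$ that does not depend on $K$. In both parts of the theorem, $\kappa+\log H=o(x)$ and $x=o(H)$. For $1\le k\le K$, define
\[
d_k^+=\Bigl\lfloor\frac{x-3K-g-k\kappa_+}a\Bigr\rfloor,\qquad
d_k^-=\Bigl\lceil\frac{x+\log(32\lambda_-)-(k-1)\kappa_-}a\Bigr\rceil .
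\]

Suppose every $d_k^+\ge1$, and use these lengths in Theorem~\ref{thm:upper}. If their sum exceeds $H$, shorten or delete blocks, starting from block $K$. Otherwise give the remaining layers to block $K+1$. Training costs at most $N$, so
\begin{equation}
\log M^*(N)\le a\Bigl[H-\sum_{k=1}^Kd_k^+\Bigr]_++K(\kappa_++3)+g .
\label{eq:U}
\end{equation}

Suppose next that $\lambda_-^{K-1}\le16N$. Then any lengths $d_k\ge d_k^-$ satisfy
\begin{equation}
A^{d_k}\ge2\lambda_-\quad(k\le K),\qquad N_-\ge32\lambda_-N\ge64N .
\label{eq:Lo}
\end{equation}

Finally, suppose that $y=K\kappa$ satisfies $\kappa+\log H=o(y)$ and $y\le(1+o(1))x$. Then $K\to\infty$, $K=o(y)$, and $a\,d_k^\pm=x-k\kappa+o(x)$ uniformly in $k\le K$. Summing over $k$ and using $L^2=2Ha\kappa$ gives
\begin{equation}
\frac1H\sum_{k=1}^Kd_k^\pm=(1+o(1))\,\frac{\phi(y)}{L^2},\qquad\text{where }\phi(y)=2xy-y^2 .
\label{eq:sum}
\end{equation}
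If $y/x$ is also bounded away from $1$, then every $d_k^+\ge1$ for large $H$.

\emph{Part (i).} Fix $\zeta\in(0,1)$ and take $K=\lfloor(1-\zeta)x/\kappa\rfloor$. The right side of \eqref{eq:sum} tends to $(1-\zeta^2)t^2$. Since $x=o(H)$, inequality \eqref{eq:U} gives
\[
\log M^*(N)\le\bigl(1-(1-\zeta^2)t^2+o(1)\bigr)Ha .
\]
Letting $\zeta\to0$ proves the upper bound.

For the lower bound, let $K$ be the least integer with $\lambda_-^K\ge16N$, so that $y=(1+o(1))x$. Take $d_k=d_k^-$ for $k\le K$. By \eqref{eq:sum}, the remaining length is $d_{K+1}=(1-t^2+o(1))H>0$. By \eqref{eq:Lo}, Theorem~\ref{thm:lower}(b) applies, and its first two terms sum to at most $1/64+1/16<1/4$. Hence $M^*(N)+1>A^{d_{K+1}}/4$.

\emph{Part (ii).} Let $y_*=x-\sqrt{x^2-L^2}$, so that $\phi(y_*)=L^2$. We have
\[
\frac{L^2}{2x}\le y_*\le L\le\frac x{1+\eta}.
\]
The first inequality and the hypothesis on $x$ give $\kappa+\log H=o(y_*)$. For $0<\beta\le1+\eta/2$,
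\[
\frac{d}{d\beta}\,\frac{\phi(\beta y_*)}{L^2}=\frac{2x-2\beta y_*}{2x-y_*}\ge\frac{\eta}{2+2\eta}.
\]
Fix $0<\zeta<\min\{1,\eta\}/2$. The ratio $\phi(\beta y_*)/L^2$ thus exceeds $1$ by a fixed margin at $\beta=1+\zeta$, and falls below $1$ by a fixed margin at $\beta=1-\zeta$.

Take $K=\lfloor(1+\zeta)y_*/\kappa\rfloor$. Then $y/x$ is bounded away from $1$, and \eqref{eq:sum} gives $\sum_kd_k^+\ge H$ for large $H$. So \eqref{eq:U} yields $\log M^*(N)\le(1+\zeta+o(1))y_*$.

Now take $K=\lfloor(1-\zeta)y_*/\kappa\rfloor$. Then $\lambda_-^K\le N$, and $\sum_kd_k^-\le H$ for large $H$. Use the lengths $d_k^-$, give the remaining layers to block $1$, and set $d_{K+1}=0$. If $M+1\le\lambda_-^K/4$, then by \eqref{eq:Lo} the left side of Theorem~\ref{thm:lower}(a) is at most $1/32+1/4$, a contradiction. Hence $\log M^*(N)\ge(1-\zeta-o(1))y_*$. Letting $\zeta\to0$ completes the proof. \qed

\subsection{Proofs of the Corollaries}\label{app:cor}
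\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Constants here may depend on $A$, $C$ and $\epsilon$. We keep the notation $x=\log N$ and $a=\log A$.

(i) Apply Theorem~\ref{thm:lower}(a) with $K=1$, $d_1=H$ and $M=0$. Since $2\lambda_-\ge4$, it gives $N+1>A^H/4$.

(ii) Let $K$ be the least integer with $\lambda_-^K\ge16N$, and use the lengths $d_k^-$. Both $K$ and these lengths are $O(x+1)$. For small $c$ their sum is at most $H/2$, so $d_{K+1}\ge H/2$. Inequality \eqref{eq:Lo} and Theorem~\ref{thm:lower}(b) give $M^*(N)+1>A^{H/2}/4$.

(iii) For the upper bound, cut the horizon into blocks of length $\lfloor x/(2a)\rfloor$, one of them possibly shorter, with $d_{K+1}=0$. Then $K=O(H/x)$ and $\log H\le H/x$. By Theorem~\ref{thm:upper}, the logarithm of the training cost is at most $x/2+O(H/x)$, which is at most $x$ for large $c'$. The logarithm of the episode cost is $O(H/x)$.

For the lower bound, let $d=\lceil\log_A(32\lambda_-N)\rceil$. Use $K=\lfloor H/d\rfloor=\Omega(H/x)$ blocks of length at least $d$, with $d_{K+1}=0$. Then $N_-\ge64N$, and Theorem~\ref{thm:lower}(a) forces $M^*(N)+1>\min\{N,\lambda_-^K/4\}$. Both terms are $\exp(\Omega(H/x))$.
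\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
Append the time to the state, and after each transition move to a rewardless absorbing state with probability $1-\gamma$. Stop at time $H$ and divide rewards by $HR_{\max}$. Let $\rho_h$ be the equal mixture of $\rho$ and the absorbing state. The case $h=0$ of the hypothesis shows that $B\ge1$, so $\pi$ is covered with $C=2B$.

Run the algorithm on this problem with accuracy $\epsilon_1=\epsilon/(2H(1-\gamma))$. In the original MDP, let the agent act as though absorption had not occurred, and arbitrarily after time $H$. Its discounted reward over the first $H$ steps equals $HR_{\max}$ times its value in the new problem, and the same holds for $\pi$. Its total shortfall is therefore at most
\[
\epsilon_1HR_{\max}+\frac{\gamma^HR_{\max}}{1-\gamma}\le\frac{\epsilon R_{\max}}{1-\gamma}.
\]
Let $\kappa_1=\log(C/\epsilon_1)=O(\log(B/\epsilon))$. Choose $K=\min\{H,\lceil\sqrt{H\log A/\kappa_1}\,\rceil\}$ blocks of length at most $\lceil H/K\rceil$, with $d_{K+1}=0$. Both $\lceil H/K\rceil\log A$ and $K\log(8\lambda_+)$ are $O(\sqrt{H\kappa_1\log A}+\log A+\kappa_1)$. Theorem~\ref{thm:upper} gives the stated budgets.
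\end{proof}

\end{document}
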